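# AMlet\* and GAMlet\* without Accuracy Tolerances: Minimum Norm Backfitting with a Decreasing Tikhonov Parameter

Claude

*Autonomous unpublished manuscript*

Sardy and Tseng compute the minimum norm wavelet estimate of an additive model by solving a sequence of Tikhonov regularized problems, each to an accuracy much finer than its regularization parameter. We show that no accuracy needs to be enforced. If the parameters decrease to zero and have an infinite sum, one backfitting sweep per parameter converges to the minimum norm estimate. If their sum is finite, it misses that estimate from almost every initial guess. The positive result holds for every closed convex cost in finite dimension that has a minimizer, and for every algorithm satisfying the usual sufficient decrease and relative error conditions. It requires no nonexpansiveness, error bound or Kurdyka–Łojasiewicz inequality.

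For $\ell_1$ penalized smooth likelihoods with positive curvature and suitably bounded level sets, we then show that the error is at most of the order of the Tikhonov parameter, provided the parameter decreases slowly enough. With Gaussian noise, an explicit schedule gives an error $O(1/t)$ after $t$ sweeps. Finally, re-estimating the noise level before every block update can make backfitting oscillate forever, whereas a running mean of truncated estimates converges for every data set under a suitable schedule.

**Key Words:** (Generalized) additive models; Backfitting; Bilevel optimization; Median absolute deviation; Minimum norm solution; Relaxation algorithm; Tikhonov regularization; Wavelet.

## 1 Introduction

We begin with the selection problem behind wavelet-based additive modeling. A convex cost $C$ on $\mathbb R^p$ has many minimizers, and the one of least Euclidean norm, $\alpha^*$, is wanted. Throughout, a prime denotes transposition and $\|\cdot\|$ is the Euclidean norm. In the AMlet and GAMlet estimators of Sardy and Tseng (2004), the cost is a penalized negative log-likelihood, and choosing $\alpha^*$ makes the fitted components unique.

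Tikhonov regularization replaces $C$ by

$$C^\epsilon(\alpha)=C(\alpha)+\epsilon\|\alpha\|^2. \tag{1}$$

For a sequence $\epsilon_k\to0$, Sardy and Tseng apply block coordinate relaxation (BCR, or backfitting) to (1) until a subgradient test with tolerance $\delta_k$ is passed. Their Theorem 1 states that the resulting points tend to $\alpha^*$ if

$$\delta_k/\epsilon_k\to0 . \tag{2}$$

It gives no rate and does not bound the number of sweeps. They also leave open whether convergence survives when the noise level is re-estimated along the way.

It is natural to drop the inner loop and change $\epsilon$ after every sweep. Two lines of work bear on this idea:

- *Diagonal methods* take one step per parameter. Selection under the condition $\sum\epsilon_t=\infty$ goes back to Cabot (2005) for the proximal point method and to Solodov (2007) for projected gradients. Cominetti, Peypouquet, and Sorin (2008) treat the subgradient flow. Rates under growth conditions are given by Boţ, Chenchene, Csetnek, and Hulett (2025) for proximal gradient methods, and by Barros, Guigues, Behling, and Santos (2026) for Halpern iterations.

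  These analyses control the distance to a solution, which a backfitting sweep can increase. The block method of Kaushik and Yousefian (2018) uses random blocks, vanishing step sizes and further conditions on the variation of $\epsilon_t$.

- *Descent arguments* do cover backfitting. They use the structure of the cost (Luo and Tseng, 1992; Tseng, 2001) or the Kurdyka–Łojasiewicz inequality (Attouch, Bolte, and Svaiter, 2013). They concern a fixed cost, however, and do not say which minimizer is reached.

In this paper, we obtain the conclusion of the first approach for the algorithms of the second. For parameters decreasing to zero, $\sum\epsilon_t=\infty$ forces every descent sequence of a closed convex cost on $\mathbb R^p$ with a minimizer to converge to $\alpha^*$. To our knowledge, this is new even for cyclic coordinate descent on the lasso.

Section 2 recalls the AMlet\* estimator. Section 3 gives the one-sweep algorithm, the main theorem and its converse. Section 4 extends the algorithm to GAMlet\* and derives a rate for both estimators. Section 5 treats the estimated noise level, and Section 6 discusses limitations. The longer proofs are in the Appendix.

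## 2 Review of AMlet\*

There are $N$ responses $Y$ and $Q\ge2$ covariates. The $q$th covariate has an orthogonal $N\times N$ matrix $A_q$, which is a wavelet matrix with rows permuted according to the order of that covariate. Its coefficients $\alpha_q=(\beta_q,\gamma_q)$ correspond to the approximation columns and to the fine scale columns. The latter form a submatrix that we call $\Psi_q$. The constant vector $\mathbf 1$ lies in the span of the approximation columns of every block.

With $A=[A_1,\dots,A_Q]$, the cost is

$$C(\alpha)=C_\sigma(\alpha)=L(A\alpha)+\sigma\,\Omega(\alpha),\qquad \Omega(\alpha)=\sum_{q=1}^Q w_q\|\gamma_q\|_1 . \tag{3}$$

The smoothing parameters are $\lambda_q=\sigma w_q$, where $\sigma>0$ and $w_q>0$. For AMlet, $L(\eta)=\frac12\|Y-\eta\|^2$. The AMlet\* estimate $\alpha^*=\alpha^*(\sigma)$ is the minimizer of least norm.

Minimizing $C^\epsilon$ over one block has a closed form. One transforms the partial residual $Y-\sum_{i\ne q}A_i\alpha_i$ by $A_q'$, soft-thresholds its fine scale coefficients at $\lambda_q$, and divides all coefficients by $1+2\epsilon$.

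## 3 AMlet\* with one sweep per parameter

### 3.1 Definition

A *schedule* is a nonincreasing sequence $\epsilon_1\ge\epsilon_2\ge\cdots$ of positive numbers tending to zero.

**One-sweep BCR algorithm:**

1. Take any $\alpha_0$ with $C(\alpha_0)<\infty$ and set $t=1$.
2. Starting from $\alpha_{t-1}$, minimize $C^{\epsilon_t}$ once over each block in turn, and call the result $\alpha_t$. The order of the blocks may depend on $t$.
3. Increase $t$ by one and return to step 2.

A sweep costs $O(QN)$ operations with the fast wavelet transform. Our convergence proof uses only the following property, a form of the sufficient decrease and relative error conditions of Attouch, Bolte, and Svaiter (2013).

We call $(\alpha_t)$ a *descent sequence* with constant $b\ge1$ if $C(\alpha_0)<\infty$ and, for every $t\ge1$, there are $D_t\ge0$ and $v_t\in\partial C^{\epsilon_t}(\alpha_t)$ such that

$$C^{\epsilon_t}(\alpha_{t-1})-C^{\epsilon_t}(\alpha_t)=D_t^2,\qquad \|\alpha_t-\alpha_{t-1}\|\le bD_t,\qquad \|v_t\|\le bD_t . \tag{4}$$

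**Lemma 1:** Let $C(\alpha)=\frac12\|Y-A\alpha\|^2+\sum_q\pi_q(\alpha_q)$, where the $\pi_q$ are closed proper convex functions. Then every sweep satisfies (4) with $b=Q$.

*Proof:* Put $d=\|\alpha_t-\alpha_{t-1}\|$. Each block problem is 1-strongly convex, so $D_t^2\ge d^2/2$.

Let $\alpha^{(q)}$ be the point just after block $q$ is updated. By optimality of that update, the vector with blocks $A_q'A(\alpha_t-\alpha^{(q)})$ belongs to $\partial C^{\epsilon_t}(\alpha_t)$. Take it as $v_t$. If $j$ blocks are updated after block $q$, the $q$th block of $v_t$ has squared norm at most $jd^2$. Hence $\|v_t\|^2\le Q(Q-1)d^2/2\le Q^2D_t^2$. □

### 3.2 Convergence to the minimum norm solution

**Theorem 1:** Let $C:\mathbb R^p\to(-\infty,\infty]$ be closed, proper and convex, and suppose that it has a minimizer. For any schedule, every descent sequence converges to a minimizer of $C$. If

$$\sum_t\epsilon_t=\infty, \tag{5}$$

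then the limit is the minimum norm minimizer $\alpha^*$.

*Proof:* See Appendix A.

By Lemma 1, the theorem applies to AMlet\*. It also applies when the $\ell_1$ penalty is replaced by group penalties, total variation, or closed convex shape constraints on the components, as long as a minimizer exists. The schedule may have long plateaus and abrupt drops, and it may decay as fast as $1/(t\log t)$.

For comparison with (2), consider the two-loop algorithm with warm starts and decreasing $\epsilon_k$, as Sardy and Tseng implement it. Suppose stage $k$ consists of $m_k\ge1$ full sweeps. By Theorem 1, the iterates converge whatever the tolerances. So (2) is needed only along a subsequence, and it is not needed at all if $\sum m_k\epsilon_k=\infty$.

The next result shows that the conditions on $\epsilon_t$ cannot be removed. It also limits the speed of convergence.

**Proposition 1:** Consider one-sweep BCR for AMlet, with the parameters $\epsilon_t$ and the block orders fixed in advance.

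(a) For a schedule with $\sum\epsilon_t<\infty$, the limit differs from $\alpha^*$ for Lebesgue almost every $\alpha_0$.

(b) Suppose $\mathbf 1'Y\neq0$. For any schedule, $\liminf\|\alpha_t-\alpha^*\|/\epsilon_t>0$ for every $\alpha_0$, and $\limsup t\|\alpha_t-\alpha^*\|>0$ for almost every $\alpha_0$.

(c) Suppose $\mathbf 1'Y\neq0$ and $Q=2$, and let the block order alternate between $(1,2)$ and $(2,1)$. The nonmonotone sequence $\epsilon_{2k-1}=1/k$, $\epsilon_{2k}=1/k^2$ tends to zero and satisfies (5), but $\alpha_t$ does not converge to $\alpha^*$.

*Proof:* See Appendix C.

## 4 GAMlet\* and the rate of convergence

### 4.1 Definition

GAMlet\* is the minimum norm minimizer of (3) when $L$ is a negative log-likelihood. We make the following assumption.

**(L)** The function $L$ is closed, convex and bounded below. Its domain is open and nonempty, and there $L$ is twice continuously differentiable with a positive definite Hessian. The fit $A\alpha$ is bounded on each sublevel set of $C_\sigma$.

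The last condition does not depend on $\sigma>0$. Assumption (L) holds for Gaussian noise, and for positive Poisson counts with the identity or the log link. It implies that the sublevel sets of $C_\sigma$ are compact modulo the subspace $Z=\{\alpha:A\alpha=0,\ \gamma=0\}$, so a minimizer exists.

The algorithm is unchanged, although each block update is now a penalized likelihood fit in one covariate. For fixed $\sigma$, all intermediate points lie in the set $\{C\le C^{\epsilon_1}(\alpha_0)\}$. The image of this set under $A$ is a compact convex subset of the domain of $L$. On it, the eigenvalues of $\nabla^2L$ lie in some interval $[m,M]$ with $m>0$.

The proof of Lemma 1 now gives $D_t^2\ge md^2/2$, together with a subgradient whose blocks are $A_q'\{\nabla L(A\alpha_t)-\nabla L(A\alpha^{(q)})\}$. So (4) holds with $b=Q\max(1,M)/\sqrt m$, and Theorem 1 applies to GAMlet\*.

### 4.2 Rate of convergence

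With Section 5 in mind, we allow $\sigma$ to drift.

**Theorem 2:** Assume (L), and let $\sigma_t\in[\sigma_-,\sigma_+]\subset(0,\infty)$. Suppose that step $t$ satisfies (4) for the cost $C_{\sigma_t}$, with a constant $b$ independent of $t$. Suppose also that $(\epsilon_t)$ is a schedule with

$$\frac1{\epsilon_{t+1}}-\frac1{\epsilon_t}\le\frac1{4b^2}\ \text{ for large }t,\qquad |\sigma_{t+1}-\sigma_t|=O(\epsilon_t^2). \tag{6}$$

Then $\|\alpha_t-\alpha^*(\sigma_t)\|=O(\epsilon_t)$.

*Proof:* See Appendix B.

For fixed $\sigma$, the schedule $\epsilon_t=t^{-\nu}$ with $0<\nu<1$ gives an error $O(t^{-\nu})$ for both estimators. For AMlet\*, the schedule $\epsilon_t=4Q^2/t$ does not depend on the data and gives

$$\|\alpha_t-\alpha^*\|=O(1/t).$$

When $\mathbf 1'Y\ne0$, Proposition 1(b) shows that these orders are exact for AMlet\*. It also shows that no schedule achieves $o(1/t)$ outside a null set of initial guesses. No strict complementarity or general position assumption is made.

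## 5 Automatic selection of smoothing parameters

We return to Gaussian noise. The universal rule takes $w_q=\sqrt{2\log N}$ and sets $\sigma$ equal to the noise level. Before updating block $q$, Sardy and Tseng estimate this level by a median absolute deviation,

$$s_q(\alpha)=\mathrm{MAD}\Big(\Psi_q'\big(Y-\sum_{i\ne q}A_i\alpha_i\big)\Big)\Big/0.6745 . \tag{7}$$

They note that their convergence theorem does not cover this practice. In fact, it cannot be extended to cover it.

**Proposition 2:** Let $Q=2$ and let $N\ge64$ be a power of two. Use Haar wavelets with $N/4$ approximation columns. There are covariates, a nonempty open set of responses $Y$, and $\bar\epsilon>0$ with the following property. Start from $\alpha_0=0$, use the cyclic order, and update block $q$ with the threshold $s_q(\alpha)\sqrt{2\log N}$. Then, for any sequence $\epsilon_t\in[0,\bar\epsilon]$, we have $\gamma_1=0$ after every odd sweep and $\|\gamma_1\|\ge1$ after every even sweep.

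*Proof:* See Appendix C.

A modified rule does converge. Fix $0<\sigma_-<\sigma_+$, and let $s:\mathbb R^{QN}\to[\sigma_-,\sigma_+]$ be any Lipschitz function. Order statistics are Lipschitz. So $s$ may be the mean of the $s_q$, or the rescaled MAD of the residuals, truncated to $[\sigma_-,\sigma_+]$. In sweep $t$, use the running mean

$$\sigma_t=\frac1t\sum_{i=0}^{t-1}s(\alpha_i). \tag{8}$$

**Theorem 3:** Run one-sweep BCR for AMlet with the rule (8) and with $\epsilon_t=at^{-\nu}$, where $a>0$ and $0<\nu\le1/2$. For every data set and every initial guess, $\sigma_t$ converges to some $\bar\sigma$, and

$$\alpha_t\to\alpha^*(\bar\sigma),\qquad \bar\sigma=s(\alpha^*(\bar\sigma)).$$

*Proof:* We have $\sigma_{t+1}-\sigma_t=\{s(\alpha_t)-\sigma_t\}/(t+1)=O(\epsilon_t^2)$. By Lemma 1, Theorem 2 applies with $b=Q$. Therefore

$$\sigma_{t+1}-\sigma_t=\frac{f(\sigma_t)+e_t}{t+1},\qquad f(\sigma)=s(\alpha^*(\sigma))-\sigma,\qquad e_t=O(t^{-\nu}).$$

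The function $f$ is continuous by Lemma 3 of Appendix B. We now adapt the argument of Franks and Marzec (1971).

Suppose the open interval $(\liminf\sigma_t,\limsup\sigma_t)$ is nonempty. The sequence then crosses each of its compact subintervals infinitely often in both directions, with steps tending to zero. Near a point where $f\ne0$, all late steps have the same sign. So $f$ vanishes on the interval. But then the steps taken from inside the interval have total length at most $\sum|e_t|/(t+1)<\infty$, which rules out infinitely many crossings.

Thus $\sigma_t\to\bar\sigma$, and Theorem 2 gives $\alpha_t\to\alpha^*(\bar\sigma)$. Passing to the limit in (8) gives the last assertion. □

The limit is therefore the AMlet\* estimate for the noise level that it itself reports. Sun and Zhang (2012) obtain such an equilibrium for the residual sum of squares by joint convexity. Feng and Selesnick (2025) prove local convergence for iterative soft thresholding with a MAD threshold. Theorem 3 is global, allows any Lipschitz estimate with values in $[\sigma_-,\sigma_+]$, and identifies the selected minimizer.

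## 6 Conclusion

For Tikhonov parameters decreasing to zero, the tolerance condition (2) can be replaced by the divergence of $\sum\epsilon_t$ over the sweeps. For AMlet\*, this condition is necessary and sufficient for convergence to $\alpha^*$ from all initial guesses. With a known noise level, the schedule $4Q^2/t$ attains the best order available to the algorithm in the sense of Proposition 1(b). With an unknown noise level, the schedule $t^{-1/2}$ and the rule (8) guarantee convergence.

Some limitations remain. The constant in Theorem 2 depends on the design and the data, and we have not run numerical experiments. The lower bound concerns one-sweep BCR only, and accelerated methods such as those analyzed by Song, Shi, and Jiang (2026) are not subject to it. We do not claim that the level $\bar\sigma$ in Theorem 3 is unique, and its statistical accuracy remains to be studied.

## A Convergence proof for descent sequences

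### A.1 An inequality for growing convex hulls

Manselli and Pucci (1991) bound the length of a steepest descent curve by averaging the support function of its convex hull; see also Daniilidis, David, Durand-Cartagena, and Lemenant (2015). Stepanov and Teplitskaya (2017) use an induction on dimension for self-contracted curves. We borrow both ideas. Our iterates need not decrease $C$, so we need an inequality that holds for arbitrary points.

**Lemma 2:** For every $p\ge1$ and $\eta\in(0,1]$ there is a constant $K(p,\eta)$ with the following property. Let $H_0\subset\mathbb R^p$ be compact and convex, let $x_0\in H_0$ and $x_1,\dots,x_m\in\mathbb R^p$, and put $H_i=\mathrm{conv}(H_{i-1}\cup\{x_i\})$. Then

$$\sum_{i=1}^m\mathrm{dist}(x_i,H_{i-1})\le\eta\sum_{i=1}^m\|x_i-x_{i-1}\|+K(p,\eta)\max_i\mathrm{dist}(x_i,H_0).$$

*Proof:* Let $h_i(u)=\max_{x\in H_i}u'x$, which is nondecreasing in $i$. Let $g_i=\mathrm{dist}(x_i,H_{i-1})$, and choose $u_i$ with $\|u_i\|\le1$ and $u_i'x_i-h_{i-1}(u_i)=g_i$. Put

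$$G=\sum_i g_i,\qquad \ell=\sum_i\|x_i-x_{i-1}\|,\qquad U=\mathrm{conv}\{0,u_1,\dots,u_m\}.$$

We prove the following claim by induction on $k=0,\dots,p$.

*Claim.* For each $\eta\in(0,1]$ there are $\delta,c\in(0,1]$, depending only on $k$ and $\eta$, with this property. If $G>\eta\ell$ and all the $u_i$ lie within distance $\delta$ of one $k$-dimensional subspace $E$, then $h_m(u)-h_0(u)\ge cG$ for some $u\in U$.

The case $k=p$ proves the lemma with $K=1/c$, because $h_m(u)-h_0(u)\le\max_i\mathrm{dist}(x_i,H_0)$ whenever $\|u\|\le1$.

For $k=0$, take $\delta=\eta$. Since $g_i\le u_i'(x_i-x_{i-1})\le\eta\|x_i-x_{i-1}\|$, the hypothesis $G>\eta\ell$ cannot hold.

Now let $k\ge1$, and let $\delta_0,c_0$ be the constants for $k-1$ and $\eta/4$. Set

$$\theta=\frac{c_0\eta}{16},\qquad \nu=\frac{(\theta\delta_0/4)^k}{k!},\qquad \delta=\frac{\eta\nu c_0}{96}\le\frac{\delta_0}{2},\qquad c=\frac{\nu c_0}{32}.$$

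*Splitting into runs.* Split $1,\dots,m$ into consecutive runs, closing a run as soon as its vectors $u_i$ no longer lie within $\delta_0$ of a common $(k-1)$-dimensional subspace. The last run may remain unclosed. For a run $J=\{a+1,\dots,z\}$, define $G_J,\ell_J,U_J$ as above, using only the indices in $J$. Call $J$ *heavy* if $G_J>\eta\ell_J/2$. The heavy runs carry at least half of $G$.

For each heavy run there is $u_J\in U$ with

$$h_z(u_J)-h_a(u_J)\ge c_0G_J/2. \tag{9}$$

Indeed, if $g_z\ge G_J/2$, take $u_J=u_z$. Otherwise, apply the induction hypothesis to $J\setminus\{z\}$, with initial set $H_a$ and initial point $x_a$.

If an unclosed heavy run has $G_J\ge G/4$, then (9) proves the claim. We may therefore assume that the closed heavy runs carry at least $G/4$.

*Many directions gain on a closed heavy run.* Let $J$ be such a run. By (9), $h_z(u_J)=u_J'x_j$ for some $j\in J$. For $i\in J$ we have $h_a(u_i)\le u_i'x_i\le u_i'x_j+\ell_J$. By convexity, $h_a(v)\le v'x_j+\ell_J$ for all $v\in U_J$. Hence every $u$ in the set $V_J=(1-\theta)u_J+\theta U_J\subset U$ satisfies

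$$u'x_j-h_a(u)\ge(1-\theta)c_0G_J/2-\theta\ell_J\ge c_0G_J/4. \tag{10}$$

Let $\Pi$ be the orthogonal projection onto $E$. Since $J$ is closed, every proper subspace of $E$ is at distance more than $\delta_0-\delta\ge\delta_0/2$ from some $\Pi u_i$ with $i\in J$. Choosing $k$ such vectors successively gives a simplex in $\Pi U_J$ of $k$-volume at least $(\delta_0/2)^k/k!$. The volume of $\Pi U$ is at most $2^k$. So $\Pi V_J$ occupies a fraction at least $\nu$ of $\Pi U$.

*Adding the gains.* For $e\in\Pi U$, define the bounded convex functions

$$\phi_i(e)=\min\{h_i(u)-(u-e)'x_i:\ u\in U,\ \Pi u=e\}.$$

Every $u$ in this minimum has $\|u-e\|\le\delta$. Thus $\phi_z(e)-\phi_a(e)\ge-\delta\ell_J$ for every run and every $e$.

For a closed heavy run and $e\in\Pi V_J$, the inclusion $x_j\in H_z$ and inequality (10) give, respectively,

$$\phi_z(e)\ge e'x_j-\delta\ell_J,\qquad \phi_a(e)\le e'x_j+\delta\ell_J-c_0G_J/4 .$$

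Sum over all runs and average over $e\in\Pi U$. This yields an $e$ with $\phi_m(e)-\phi_0(e)\ge\nu c_0G/16-2\delta\ell$. If $u$ attains the minimum defining $\phi_0(e)$, then

$$h_m(u)-h_0(u)\ge\phi_m(e)-\phi_0(e)-\delta\ell\ge\nu c_0G/16-3\delta G/\eta=cG. \qquad\square$$

### A.2 Proof of Theorem 1

Normalize $\min C=0$ and let $S$ be the set of minimizers. Write $c_t=C(\alpha_t)$ and $n_t=\|\alpha_t\|^2$. From (4) and the subgradient inequality,

$$c_{t-1}-c_t=D_t^2+\epsilon_t(n_t-n_{t-1}), \tag{11}$$

$$c_t+\epsilon_t(n_t-\|\alpha^*\|^2)\le bD_t\|\alpha_t-\alpha^*\|. \tag{12}$$

*Step 1: the cost tends to its minimum.* By (11) and the monotonicity of the schedule, $c_t+\epsilon_tn_t$ decreases by at least $D_t^2$ at each step $t\ge2$. So $\sum D_t^2<\infty$. It follows that $\|\alpha_t-\alpha_{t-1}\|\to0$, that $\|\alpha_t\|=O(\sqrt t)$, and that $\liminf\sqrt t\,D_t=0$. By (12), the monotone sequence $c_t+\epsilon_tn_t$ tends to zero. Hence $c_t\to0$, and all cluster points lie in $S$.

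Moreover,

$$\mathrm{dist}(\alpha_t,S)=o(1+\|\alpha_t\|). \tag{13}$$

This is clear along bounded subsequences. Suppose instead that $\|\alpha_t\|\to\infty$ and $\alpha_t/\|\alpha_t\|\to w$ along a subsequence. For $\tau\ge0$, the point $\alpha^*+\tau w$ is the limit of $\alpha^*+\tau(\alpha_t-\alpha^*)/\|\alpha_t\|$, so it lies in $S$ by convexity and closedness. Comparing $\alpha_t$ with $\alpha^*+\|\alpha_t\|w$ gives (13).

*Step 2: an inequality on time windows.* Let $\theta\in(0,1]$ and $R>0$. Let $1\le T<T'$ be such that $\|\alpha_t\|\le R$ for $T\le t\le T'$, and put $d=\max_{T\le t\le T'}\mathrm{dist}(\alpha_t,S)$. We show that

$$\frac{n_{T'}-n_T}{R}+\frac\theta2\sum_{t=T+1}^{T'}(D_t-2\theta R\epsilon_t)\le K_\theta\,d+D_T+R\epsilon_T, \tag{14}$$

where $K_\theta$ depends only on $p$, $b$ and $\theta$.

Define

$$m_t=\max_{t\le s\le T'}c_s,\qquad e_t=m_t-c_t\ge0,\qquad \mu_t=m_{t-1}-m_t\ge0 .$$

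Then $e_{T'}=0$, and (11) becomes

$$n_t-n_{t-1}+\frac{D_t^2-\mu_t}{\epsilon_t}=\frac{e_t-e_{t-1}}{\epsilon_t}. \tag{15}$$

Since $1/\epsilon_t$ is nondecreasing, summation by parts shows that the right-hand sides have a nonpositive sum over $T<t\le T'$.

Let $\mathcal A$ be the set of these $t$ for which $\mu_t>D_t^2/2$, and let $\mathcal B$ be the rest. For $t\in\mathcal A$ we have $m_{t-1}=c_{t-1}$. So $e_{t-1}=0$, and the right-hand side of (15) is nonnegative. Therefore

$$\sum_{t\in\mathcal B}\Big(n_t-n_{t-1}+\frac{D_t^2}{2\epsilon_t}\Big)\le0 .$$

On $\mathcal B$, use $D_t^2/(2R\epsilon_t)\ge\theta D_t-\theta^2R\epsilon_t/2$. On $\mathcal A$, use $n_t-n_{t-1}\le2RbD_t$. This gives

$$\frac{n_{T'}-n_T}{R}+\sum_{t=T+1}^{T'}\Big(\theta D_t-\frac{\theta^2}2R\epsilon_t\Big)\le3b\sum_{t\in\mathcal A}D_t. \tag{16}$$

To bound the last sum, let $H$ be the convex hull of $\alpha_{T'}$ and of the projections of $\alpha_T,\dots,\alpha_{T'}$ onto $S$. Let $\rho_t$ be the distance from $\alpha_{t-1}$ to $\mathrm{conv}(H\cup\{\alpha_t,\dots,\alpha_{T'}\})$. On that hull, $C\le m_t$. The vector $\xi_t=v_t-2\epsilon_t\alpha_t$ belongs to $\partial C(\alpha_t)$. So for $t\in\mathcal A$,

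$$D_t^2/2<c_{t-1}-m_t\le\|\xi_{t-1}\|\,\rho_t ,$$

and hence $D_t\le\tau\|\xi_{t-1}\|+\rho_t/(2\tau)$ for any $\tau\in(0,1]$.

Put $\Lambda=\sum_{t=T}^{T'}(D_t+R\epsilon_t)$, so that $\sum_{t=T+1}^{T'}\|\xi_{t-1}\|\le2b\Lambda$. Apply Lemma 2 with $H_0=H$, $x_i=\alpha_{T'-i}$ and $\eta=\tau^2$. It gives $\sum\rho_t\le\tau^2b\Lambda+K(p,\tau^2)d$. Thus

$$\sum_{t\in\mathcal A}D_t\le3\tau b\Lambda+\frac{K(p,\tau^2)}{2\tau}\,d .$$

With $\tau=\theta^2/(18b^2)$, the right-hand side of (16) is at most $\theta^2\Lambda/2+K_\theta d$. Rearranging proves (14).

*Step 3: the norms converge.* Fix $r_0>\|\alpha^*\|$ and put $\theta=(1-\|\alpha^*\|^2/r_0^2)/(36b)$. Let $r\ge r_0$ and $R=3r$. Whenever $r\le\|\alpha_t\|\le3r$, inequality (12) gives $D_t\ge3\theta R\epsilon_t$.

Consider a window with $\|\alpha_T\|\le3r$ and with $r\le\|\alpha_t\|\le3r$ for $T<t\le T'$. Dividing (14) by $R$ and using (13), we obtain

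$$\frac{n_{T'}-n_T}{9r^2}+\frac{\theta^2}2\sum_{t=T+1}^{T'}\epsilon_t\le\zeta_T, \tag{17}$$

where $\zeta_T\to0$, and $\zeta_T$ depends neither on $T'$ nor on $r\ge r_0$.

Fix $\kappa\in(0,1)$. Take any $T_1$ so large that $\zeta_t<\kappa/9$ and $\|\alpha_{t+1}-\alpha_t\|\le r_0$ for all $t\ge T_1$. Put $r=\max(r_0,\|\alpha_{T_1}\|)$. We claim that $\|\alpha_t\|<(1+\kappa)r$ for all $t\ge T_1$.

If not, let $T'$ be the first index at which this fails, and let $T\ge T_1$ be the last earlier index with $\|\alpha_T\|\le r$. Then (17) applies to this window and yields $2\kappa/9\le\zeta_T$, a contradiction.

The sequence is therefore bounded, and $\limsup\|\alpha_t\|\le(1+\kappa)\max(r_0,\liminf\|\alpha_t\|)$. Since cluster points lie in $S$, we have $\liminf\|\alpha_t\|\ge\|\alpha^*\|$. Letting $\kappa\to0$ and $r_0\to\|\alpha^*\|$ shows that $\|\alpha_t\|$ has a limit $\bar r\ge\|\alpha^*\|$.

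*Step 4: conclusion.* Suppose that $\sum\epsilon_t=\infty$. If $\bar r>\|\alpha^*\|$, choose $r=r_0$ strictly between $\max(\|\alpha^*\|,\bar r/3)$ and $\bar r$. Then (17) holds for all late windows, and letting $T'\to\infty$ gives a contradiction. So every cluster point is a minimizer of norm $\|\alpha^*\|$, and $\alpha_t\to\alpha^*$.

Suppose that $\sum\epsilon_t<\infty$. Then (14), with $\theta=1$ and $R>\sup_t\|\alpha_t\|$, gives $\sum D_t<\infty$. By (4) the sequence converges, and its limit lies in $S$. □

## B Proof of the rate of convergence

We may assume $L\ge0$. Throughout, $\sigma\in[\sigma_-,\sigma_+]$, and $K$ denotes constants that do not depend on $\epsilon$, $\sigma$, $v$ or $t$. Let $z=z(\epsilon,\sigma)$ be the minimizer of $C_\sigma^\epsilon$.

Strong convexity alone bounds $\|x-z\|$ by $\|v\|/(2\epsilon)$ when $v\in\partial C^\epsilon_\sigma(x)$. The next lemma avoids the factor $1/\epsilon$ for the two quantities that matter when the parameters change. It uses active set calculations that are standard for the lasso; see Tibshirani (2013).

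**Lemma 3:** Under (L), there is $\rho>0$ such that the following hold for $0<\epsilon\le\rho$.

(a) The map $z(\epsilon,\sigma)$ is bounded and Lipschitz in $(\epsilon,\sigma)$. Moreover, $\|z(\epsilon,\sigma)-\alpha^*(\sigma)\|\le K\epsilon$, and $\alpha^*(\cdot)$ is Lipschitz.

(b) If $v\in\partial C_\sigma^\epsilon(x)$ and $\Delta=C_\sigma^\epsilon(x)-C_\sigma^\epsilon(z)$, then

$$\|z\|^2-\|x\|^2\le K\|v\|,\qquad |\Omega(x)-\Omega(z)|\le K(\|v\|+\Delta).$$

*Proof:* Let $x=x(v,\epsilon,\sigma)$ be the unique point with $v\in\partial C_\sigma^\epsilon(x)$. By strong convexity, and because $\Omega$ is Lipschitz, this map is locally Lipschitz for $\epsilon>0$. We first take $\epsilon,\|v\|\le\rho\le1$, with $\rho$ to be chosen.

*The fit stays in a compact set.* Fix $\bar\alpha$ in the domain of the cost, and put $c_0=C_{\sigma_+}(\bar\alpha)+\|\bar\alpha\|^2$. Then $\epsilon\|z\|^2\le C^\epsilon_\sigma(z)\le c_0$. Since $\|x-z\|\le\|v\|/(2\epsilon)$, the subgradient $\xi=v-2\epsilon x\in\partial C_\sigma(x)$ satisfies

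$$\|\xi\|\le2\rho+2\sqrt{c_0\rho}.$$

The convex function $C_{\sigma_-}$ has bounded sublevel sets modulo $Z$, so it grows at least linearly away from $Z$. Hence $\mathrm{dist}(x-\bar\alpha,Z)\le K\{1+C_\sigma(x)\}$. The subgradient inequality at the nearest point of $\bar\alpha+Z$ gives

$$C_\sigma(x)\le c_0+K\|\xi\|\{1+C_\sigma(x)\}.$$

For small $\rho$, this forces $C_\sigma(x)\le2c_0+1$. So $Ax$ lies in a fixed compact subset of the domain of $L$.

*The active set equation.* Let $I$ be the support of $x$, and let $s$ be the gradient of $\Omega$ in the coordinates $I$. Then

$$A_I'\nabla L(Ax)+\sigma s+2\epsilon x_I=v_I. \tag{18}$$

Let $\Pi$ be the orthogonal projection onto $\ker A_I$. From (18), $\sigma\Pi s=\Pi\xi_I$. There are finitely many pairs $(I,s)$, so for small $\rho$ we must have $\Pi s=0$. Consequently,

$$\Pi s=0,\qquad 2\epsilon\,\Pi x_I=\Pi v_I,\qquad \|x_I-\Pi x_I\|=\|A_I^+Ax\|\le K, \tag{19}$$

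where $A_I^+$ is the pseudoinverse.

Now move $(v,\epsilon,\sigma)$ along a segment, and let a dot denote the derivative. A Lipschitz function has zero derivative almost everywhere on its zero set. So at almost every point, $\dot x$ vanishes outside $I$, and differentiating (18) gives

$$B\dot x_I=\dot v_I-\dot\sigma s-2\dot\epsilon x_I,\qquad B=A_I'\nabla^2L(Ax)A_I+2\epsilon\,\mathrm{Id}.$$

The matrix $B$ acts as $2\epsilon$ on $\ker A_I$. It leaves the orthogonal complement invariant, and there its inverse has norm at most $K$.

*Part (a).* Take $v=0$. By (19), both $s$ and $z_I$ are bounded and orthogonal to $\ker A_I$. Hence $\|\dot z\|\le K(|\dot\sigma|+|\dot\epsilon|)$.

Comparing $z$ with $\alpha^*(\sigma)$ gives $\|z\|\le\|\alpha^*(\sigma)\|$ and $C_\sigma(z)\le\min C_\sigma+\epsilon\|\alpha^*(\sigma)\|^2$. So $z\to\alpha^*(\sigma)$ as $\epsilon\to0$, and (a) follows.

*Part (b).* Fix $\epsilon$ and $\sigma$, and follow the segment $\tau v$ for $0\le\tau\le1$. It leads from $z$ to $x$, with $\dot x_I=B^{-1}v_I$. By (19), almost everywhere,

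$$\Big|\frac{d}{d\tau}\Omega(x)\Big|=|s'B^{-1}v_I|\le K\|v\|,$$

$$\frac{d}{d\tau}\|x\|^2=\frac{\tau\|\Pi v_I\|^2}{2\epsilon^2}+2(x_I-\Pi x_I)'B^{-1}v_I\ge-K\|v\| .$$

Integration proves (b) when $\|v\|\le\rho$. When $\|v\|>\rho$, it follows from $\|z\|\le K$ and $\sigma_-\Omega(x)\le\Delta+c_0$. □

*Proof of Theorem 2:* Take $t$ large. Write $F_t=C_{\sigma_t}^{\epsilon_t}$, $z_t=z(\epsilon_t,\sigma_t)$ and $\Delta_t=F_t(\alpha_t)-F_t(z_t)$. Strong convexity gives

$$\epsilon_t\|\alpha_t-z_t\|^2\le\Delta_t\le b^2D_t^2/(4\epsilon_t). \tag{20}$$

By (6), $\omega_t=\epsilon_t-\epsilon_{t+1}+|\sigma_{t+1}-\sigma_t|$ is $O(\epsilon_t^2)$. Using $F_t(z_t)\le F_t(z_{t+1})$ and then Lemma 3, we obtain

$$\begin{aligned}
\Delta_{t+1}+D_{t+1}^2&=F_{t+1}(\alpha_t)-F_{t+1}(z_{t+1})\\
&\le\Delta_t+(\epsilon_t-\epsilon_{t+1})(\|z_{t+1}\|^2-\|\alpha_t\|^2)+(\sigma_{t+1}-\sigma_t)\{\Omega(\alpha_t)-\Omega(z_{t+1})\}\\
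&\le\Delta_t+K\omega_t(D_t+\Delta_t+\omega_t)\\
&\le(1+K\epsilon_t^2)\Delta_t+D_t^2/2+K\epsilon_t^4 .
\end{aligned}$$

Put $W_t=\Delta_t+D_t^2/2$. Once $\epsilon_t\le b^2/2$, inequality (20) gives $D_t^2/2\ge\epsilon_tW_t/b^2$. Therefore

$$(1+\epsilon_{t+1}/b^2)\,W_{t+1}\le(1+K\epsilon_t^2)\,W_t+K\epsilon_t^4 .$$

By (6), $\epsilon_t/\epsilon_{t+1}\le1+\epsilon_t/(4b^2)$. So for large $t$, the ratio $X_t=W_t/\epsilon_t^3$ satisfies

$$X_{t+1}\le\Big(1-\frac{\epsilon_t}{8b^2}\Big)X_t+K\epsilon_t ,$$

and is thus bounded. By (20), $\|\alpha_t-z_t\|=O(\epsilon_t)$. Lemma 3(a) completes the proof. □

## C Proofs of the negative results

### C.1 Proof of Proposition 1

Put $y=\mathbf 1'Y/\sqrt N$ and $a_q=\mathbf 1'A_q\alpha_q/\sqrt N$. After an orthogonal change of coordinates within each $\beta_q$, the AMlet cost is $\frac12(y-\sum_qa_q)^2$ plus a function of the remaining coordinates. So $a_q^*=y/Q$. An update of block $q$ with parameter $\epsilon$ sets $a_q=(y-\sum_{i\ne q}a_i)/(1+2\epsilon)$, after which

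$$y-\sum_ia_i=2\epsilon a_q. \tag{21}$$

Let $q_1$ be the first block updated. Take two initial guesses whose values $a_i$ differ for some $i\ne q_1$, and let $h$ be the difference between their vectors $(a_1,\dots,a_Q)$. After each update, $\sum_ih_i=-2\epsilon h_q$. No nonzero vector with a single nonzero coordinate satisfies this equation. Since an update changes only one coordinate, $h$ never vanishes.

The next update, of block $j$ with parameter $\tilde\epsilon\le\epsilon$, changes $h_j$ by $-(\sum_ih_i+2\tilde\epsilon h_j)/(1+2\tilde\epsilon)$. This is at most $4\epsilon\|h\|_\infty$ in absolute value. Hence, for some $c>0$ and $t_0$, the difference after sweep $t\ge t_0$ satisfies

$$\|h\|_\infty\ge c\prod_{i=t_0}^{t}(1-4\epsilon_i)^Q>0. \tag{22}$$

(a) If $\sum\epsilon_t<\infty$, the product in (22) has a positive limit, so the two runs have different limits. All initial guesses leading to $\alpha^*$ therefore share the same values $a_i$ for $i\neq q_1$. They form a null set.

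(b) By (21), $(\sqrt Q+2\epsilon_t)\|\alpha_t-\alpha^*\|\ge2\epsilon_t|y|/Q$, which is the first assertion. If some run has error $o(1/t)$, it follows that $\epsilon_t=o(1/t)$. The product in (22) is then $t^{-o(1)}$, so two runs as above cannot both have error $o(1/t)$. We conclude as in (a).

(c) Let $e_k$ be the value of $y-a_2$ after sweep $2k$. Sweep $2k-1$ sets $a_1=e_{k-1}/(1+2/k)$, and sweep $2k$ then gives $e_k=(a_1+2y/k^2)/(1+2/k^2)$. Thus

$$(k+1)(k+2)|e_k|\le k(k+1)|e_{k-1}|+12|y| .$$

So $e_k\to0$. Along even sweeps, $a_2$ therefore tends to $y$, whereas $a_2^*=y/2$. □

### C.2 Proof of Proposition 2

Order the observations by the first covariate and split them into consecutive groups of four. Let the second covariate have the same order, except that the two middle observations are exchanged in certain *swapped* groups. Both blocks then have the same approximation space, so $\beta$ has no effect on $\gamma$ or on (7).

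Each group has three fine scale Haar coefficients, listed with the coarsest first. In an unswapped group, they are the same in both directions. In a swapped group, they are related by the symmetric orthogonal matrix

$$\begin{pmatrix}0&r&r\\ r&1/2&-1/2\\ r&-1/2&1/2\end{pmatrix},\qquad r=1/\sqrt2 .$$

The threshold is $\kappa$ times the MAD, where $\kappa=\sqrt{2\log N}/0.6745>4$. The first half of the sample has $n=3N/8\ge24$ fine scale coefficients. We choose those of $Y$ as follows.

- Two swapped *main* groups have coefficients $(r,\frac52,-\frac52)$ in direction 1, and hence $(0,3,-2)$ in direction 2.
- Two further swapped groups have coefficients $(2\sqrt2,0,0)/\kappa$ in direction 1, and hence $(0,2,2)/\kappa$ in direction 2.
- The other groups are unswapped. Among their coefficients, $n/2-5$ equal $1/\kappa$ and $n/2-7$ equal $3/\kappa$.

The second half of the sample repeats the first with opposite signs. The median of the coefficients is then zero at every update. So the MAD is the mean of the absolute values of ranks $n/2$ and $n/2+1$ in the first half.

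With $\epsilon_t=0$, counting ranks gives the following updates on the main groups of the first half.

| Sweep | Block | Partial residual | $\kappa\times$ values of ranks $n/2$, $n/2+1$ | Threshold | New coefficients |
|---|---|---|---|---|---|
| 1 | 1 | $(r,\frac52,-\frac52)$ | $2\sqrt2,\ 2\sqrt2$ | $2\sqrt2$ | $(0,0,0)$ |
| 1 | 2 | $(0,3,-2)$ | $2,\ 2$ | $2$ | $(0,1,0)$ |
| 2 | 1 | $(0,2,-2)$ | $1,\ 1$ | $1$ | $(0,1,-1)$ |
| 2 | 2 | $(0,2,-1)$ | $2,\ 2$ | $2$ | $(0,0,0)$ |

Outside the main groups, all coefficients of $Y$ are at most $3/\kappa<1$ in absolute value, so their estimates remain zero. Sweep 3 thus repeats sweep 1.

It remains to perturb the example. In the first row of the table, the threshold strictly exceeds the absolute values of all fine scale coefficients. So the first update gives $\gamma_1=0$ for all nearby $Y$.

From any state with $\gamma_1=0$, the fine scale outputs of the next three updates are continuous functions of $Y$ and of the two Tikhonov parameters involved. For $Y$ in a small open neighborhood and parameters in some interval $[0,\bar\epsilon]$, the even sweep therefore gives $\|\gamma_1\|\ge1$. The strict inequality also holds again at the following update of block 1, which returns $\gamma_1$ exactly to zero. Induction finishes the proof. □
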